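\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Using irregular spacing in place of rank conditions:\\ minimax rates for spatial measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neighboring observations can serve as repeated measurements of a mismeasured spatial covariate when certain operators are injective. We ask what can be learned without such rank conditions. If the covariate is a continuous stationary exogenous field, the locations are Poisson, and the errors are centered and conditionally independent across sites, then the regression function remains identified. This fails on every regular grid, and it fails if the errors may be dependent at any positive range. We then find the minimax rate for a $\beta$-H\"older regression function, assuming a bounded scalar $\gamma$-H\"older covariate field, conditionally mean-zero errors of otherwise unknown distribution, and moment and mixing bounds. With about $\lambda$ observations per unit volume in a $d$-dimensional cube of volume $N$, the rate is $\{\ln(e\lambda^{-1}\ln N)/\ln N\}^{\beta}$ for $1\le\lambda\le\ln N$. It is $(\ln N)^{-\beta}(\lambda^{-1}\ln N)^{\beta\gamma/(2\gamma+d)}$ from there up to a small power of $N$. At fixed sampling density the rate is thus $(\ln\ln N/\ln N)^\beta$ in every dimension. It is attained by an estimator built on rare nested clusters of observations.
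\end{abstract}

\section{Introduction}

Spatial datasets often record a covariate once per site, with error, and offer no validation sample. \citet{SS} observe that the value recorded at a nearby site can act as a second measurement. They recover the joint density of the outcome, the mismeasured covariate and its value at a fixed displacement, and then apply the operator methods of \citet{HS}. This requires two injectivity conditions, which are hard to verify and sometimes plainly false. A binary reading of a continuous quantity, such as a test result that measures local prevalence, is never injective. The irregular spacing of the sites enters their analysis as a difficulty, which they remove by smoothing.

This paper asks whether spatial data need the rank conditions at all, and how accurately the regression function can be estimated without them. The answer turns on the irregular spacing. Randomly placed sites occasionally form large, tight clusters. When the errors are conditionally independent across sites, such a cluster is nearly a large set of replicates. We show that this identifies the model with no rank condition. We also show that identification is lost on a grid, under short-range error dependence, and for any method that uses only the joint distributions at a bounded number of sites.

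Our main result gives the minimax rate, including all logarithmic factors, for a bounded H\"older covariate field measured with conditionally mean-zero errors. It covers sampling densities from a constant up to a small power of the volume of the region. The rate changes form when the density equals the logarithm of the volume. Below that point it depends neither on the dimension nor on the smoothness of the field. Above it, an unknown nonclassical error costs no more, in order, than a known Gaussian one.

Our results differ from other work that avoids injectivity, which lets the error become small \citep{EZ} or imposes a linear factor structure \citep{Hu}. They also differ from the theory of generated covariates \citep{MRS,Wu}, which starts from a consistent first-step estimate of the covariate. No such estimate is available at fixed sampling density. The closest rates concern independent units with \emph{exact} replicates, where the target is the distribution of the latent means \citep{TKV,Vin,LK,Liu}. The quantity $\ln\ln n/\ln n$ also appears in the deconvolution of compactly supported densities \citep{Mei,GLL}. In our setting no latent value is measured twice, and any tolerance placed on the distance between sites trades bias against the availability of clusters. We know of no earlier minimax rate for this problem.

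Several of our tools are borrowed. The identification argument is of de Finetti type; see \citet{VS} for grouped samples. Products of independent measurements are used to estimate powers by \citet{HINP}. Unbiased estimation of a trigonometric approximation, and lower bounds by moment matching, go back to \citet{LNS}; see also \citet{HJM}. Telescoping across scales is familiar from \citet{Giles}, and the use of parity to match binomial moments is standard (e.g., \citealp{Liu}). Two steps are specific to the present problem. The estimator factors $e^{\ii tX^*(s)}$ across spatial scales and spends few neighbors on the small scales, where they are scarce. The lower bound hides parities in a field that is smooth, stationary and mixing.

Section 2 gives the model and the identification results, Section 3 constructs the estimator, Section 4 states the rates, and Section 5 concludes. All proofs are in Appendix A.

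\section{Setup and Identification}

Following \citet{SS}, consider
\[
Y(s)=g(X^*(s))+U(s),\qquad X(s)=X^*(s)+V(s),\qquad s\in\mathbb R^d,
\]
where the scalar covariate $X^*$ is unobserved. The data are the triples $(S_i,X_i,Y_i)$, with $X_i=X(S_i)$ and $Y_i=Y(S_i)$. We measure error in the norm $\|f\|=\{E f(X^*(0))^2\}^{1/2}$. Throughout, $\beta,\gamma>0$ and $B\ge2$ are fixed, and cubes have sides parallel to the axes.

\begin{assumption}[Locations]\label{loc}
The $S_i$ form a Poisson process on a cube $\mathcal S$ of volume $N$, independent of $(X^*,Y)$. Its intensity is an unknown function with values in $[\lambda,B\lambda]$, where $\lambda\ge1$.
\end{assumption}

The sample size is thus of order $\lambda N$. Fixed $\lambda$ corresponds to increasing domain asymptotics, and growing $\lambda$ adds infill.

\begin{assumption}[Stationarity and exogeneity]\label{stat}
The field $(X^*,Y)$ is measurable and strictly stationary, $X^*$ has continuous paths, $E|Y(0)|<\infty$, and $E[Y(s)\mid X^*(\cdot)]=g(X^*(s))$.
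\end{assumption}

\begin{assumption}[Exclusion restriction]\label{excl}
Given $X^*(\cdot)$, $Y(\cdot)$ and the locations, the $X_i$ are independent, with distribution functions $F(\cdot\mid X^*(S_i))$ for some unknown $F$.
\end{assumption}

This is stronger than the exclusion restriction of \citet{SS}, which involves two sites at a time and exempts distances below a threshold $\Delta s_0$. It describes their example of separate devices making separate errors. The disturbance $U$ may be spatially dependent.

\begin{assumption}[Centering]\label{cent}
A known measurable functional $M_x$ satisfies $M_x[F(\cdot\mid x^*)]=x^*$ for all values $x^*$ of the covariate.
\end{assumption}

\begin{theorem}[Identification]\label{ident}
Under Assumptions \ref{loc} to \ref{cent}, the distribution of the data determines the distribution of $X^*(0)$. It also determines $F(\cdot\mid x^*)$ and $g(x^*)$ for almost every $x^*$ under that distribution.
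\end{theorem}

No injectivity, outcome variation or existence of densities is required. To obtain rates, we add quantitative conditions. Let $\|\cdot\|_{C^\gamma}$ be the H\"older norm, which bounds the derivatives up to order $k=\lceil\gamma\rceil-1$ and the $(\gamma-k)$-H\"older constants of those of order $k$.

\begin{assumption}[Regularity]\label{reg}
(i) Almost surely, $|X^*|\le1$ and $\|X^*\|_{C^\gamma(\mathbb R^d)}\le B$.
(ii) $M_x$ is the mean, and $\int x^2F(dx\mid x^*)\le B$ for $|x^*|\le 1$.
(iii) $\|g\|_{C^\beta[-1,1]}\le B$ and $EY(0)^4\le B$.
(iv) The restrictions of $(X^*,Y)$ to two unit cubes at distance $u\ge1$ have strong mixing coefficient at most $Bu^{-3d}$.
\end{assumption}

The shape of the error distribution may depend on $x^*$ in any way, and $X^*(0)$ need not have a density. Let $\mathcal P$ be the class of models, meaning laws of $(X^*,Y)$ together with $F$, that satisfy Assumptions \ref{stat} to \ref{reg}. The next result shows that Theorem \ref{ident} depends on large clusters of independent errors, even under these regularity conditions.

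\begin{theorem}[Limits of identification]\label{nonid}
Fix an integer $k$ and $\delta>0$. In each case below there are two models with the same field $X^*$, with regression functions $g$ and $-g$ where $\|g\|>0$, and with identically distributed observations.
\begin{enumerate}
\item[(i)] Both models are in $\mathcal P$, and any $k$ distinct sites are observed.
\item[(ii)] Both models are in $\mathcal P$, and any set of sites at mutual distances at least $\delta$ is observed. The set may be infinite.
\item[(iii)] Any countable set of sites is observed. Both models satisfy the conditions defining $\mathcal P$, except that Assumption \ref{excl} holds only for subsets of sites at mutual distances greater than $\delta$.
\end{enumerate}
\end{theorem}

By (i), the distributions of $(Y(s),X(s),X(s+\Delta s))$ for all $\Delta s$ do not identify $g$ in $\mathcal P$. By (ii) and (iii), the rank conditions of \citet{SS} cannot simply be dropped when the data lie on a grid or when $\Delta s_0>0$.

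\section{Estimator and Implementation}

Let $L=\ln N$. The relevant spatial scale $\rho$ and polynomial degree $\kappa$ are
\[
(\rho,\kappa)=
\begin{cases}
\bigl(1,\ L/\ln(eL/\lambda)\bigr)&\text{if }\lambda\le L,\\
\bigl((L/\lambda)^{1/(2\gamma+d)},\ L\bigr)&\text{if }\lambda>L.
\end{cases}
\]
Put $\bar m=\kappa\rho^{-\gamma}$. We fit a trigonometric polynomial of degree $m=\lfloor\epsilon\bar m\rfloor$, where $\epsilon\in(0,1)$ is a small constant. Constants $c,C,c_0,C_1,\dots$ are positive and depend only on $(d,\beta,\gamma,B)$, and the unnumbered ones may change from line to line.

Suppose $\mu_0,\dots,\mu_{J+1}$ are averages of $X^*$ over shrinking neighborhoods of $s$. The estimator is based on the identity
\begin{equation}\label{factor}
e^{\ii t\mu_{J+1}}=e^{\ii t\mu_0}\prod_{l=1}^{J+1}e^{\ii t(\mu_l-\mu_{l-1})}.
\end{equation}
The left side approximates $e^{\ii tX^*(s)}$. At radius $r$, the increment on the right is $O(r^\gamma)$. For $|t|\le m$ its exponential is close to a polynomial of degree about $1+mr^\gamma$, and estimating that polynomial without bias takes only that order of neighbors. We accordingly set
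\[
r_l=2^{-l}\rho,\quad u_l=mr_l^\gamma\quad(0\le l\le J),\qquad r_{J+1}=\tfrac12m^{-\beta/\gamma}r_J,
\]
where $J$ is the first index with $u_J\le1$. Since $\kappa\to\infty$, for large $N$ we have $J\ge1$ and $u_J>2^{-\gamma}$.

\paragraph{Virtual measurements.}
In the annulus $\{1/8<|z|<1/4\}$, fix $\nu$ points at which interpolation by polynomials of total degree less than $\gamma$ is uniquely solvable. Surround them by disjoint balls $A_1,\dots,A_\nu$ inside the annulus, of common volume $8c_0$. If the balls are small enough, then any $z_j\in A_j$ admit unique weights with $\sum_jw_jP(z_j)=P(0)$ for all such polynomials $P$, and $\sum_j|w_j|\le C$.

Call the sets $s+r_lA_j$ the level-$l$ \emph{cells} of $s$. They are disjoint across $j$ and $l$. One observation from each level-$l$ cell, located at $s+r_lz_j$, yields the \emph{virtual measurement} $Z=\sum_jw_jX(s+r_lz_j)$. By Taylor's theorem,
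\begin{equation}\label{virt}
\Bigl|\sum_jw_jX^*(s+r_lz_j)-X^*(s)\Bigr|\le C_1r_l^\gamma .
\end{equation}
When $\gamma\le1$, a virtual measurement is just one neighbor's reading. With $q=\lfloor\beta\rfloor+1$ and $C_2=e^2(1+C_1)(1+2^\gamma)$, define the nonincreasing sequences
\begin{gather*}
K_0=q+\lceil C_2m\rceil,\qquad K_l=q+\lceil C_2u_l\rceil\ \ (1\le l\le J),\qquad K_{J+1}=K_J,\\
n_l=\max\{K_l,\lfloor c_0\lambda r_l^d\rfloor\}.
\end{gather*}

\paragraph{Clusters.}
Split the sample by fair coin tosses into \emph{candidates} and \emph{neighbors}. Consider the cubes $2z+[0,1]^d$, $z\in\mathbb Z^d$, that lie in $\mathcal S$. The \emph{anchor} of a cube is the lexicographically first candidate in its central subcube of side $1/2$, if there is one. An anchor is \emph{usable} if, for every $l\le J+1$, each of its level-$l$ cells contains at least $4n_l$ neighbors. Let $I$ be the set of usable anchors. It depends only on the locations and coins, so restricting attention to it causes no selection bias.

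At a usable anchor, order the neighbors in each cell at random and form $4n_l$ virtual measurements at each level $l$, from distinct observations. Let $D_{01},\dots,D_{0n_0}$ be level-$0$ virtual measurements. For $l\ge1$, let each of $D_{l1},\dots,D_{ln_l}$ be a level-$l$ virtual measurement minus one of level $l-1$. No virtual measurement is used twice. The sample analog of (\ref{factor}) is
\[
\Lambda(t)=\prod_{l=0}^{J+1}\ \sum_{k=0}^{K_l}\frac{(\ii t)^k}{k!}\binom{n_l}{k}^{-1}\sum_{j_1<\dots<j_k}D_{lj_1}\cdots D_{lj_k}.
\]
This uses at most $2n_l$ virtual measurements at level $l$, so the others provide a second copy $\Lambda'(t)$. For a real trigonometric polynomial $p(x)=\sum_{|t|\le m}p_te^{\ii tx}$, the real numbers $\Lambda[p]=\sum_tp_t\Lambda(t)$ and $\Lambda'[p]=\sum_tp_t\Lambda'(t)$ are two proxies for $p(X^*(s))$.

\paragraph{Corrected least squares.}
For a sufficiently large $C_3$, let $\mathcal G$ be the set of real trigonometric polynomials of degree at most $m$ with $\|p\|_\infty\le C_3$ and $\|p^{(q)}\|_\infty\le C_3m^{q-\beta}$. The estimator $\hat g$ is a measurable minimizer over $\mathcal G$ of
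\[
Q(p)=\frac1{|I|}\sum_{i\in I}\bigl(\Lambda_i[p]\,\Lambda_i'[p]-2Y_i\,\Lambda_i[p]\bigr).
\]
We set $\hat g=0$ if $I$ is empty. Neither $F$ nor the intensity of the locations has to be estimated.

\section{Rates of Convergence}

\begin{theorem}[Minimax rate]\label{main}
There are positive constants $a,c,C,N_0$, depending only on $(d,\beta,\gamma,B)$, such that the following hold for $N\ge N_0$ and every intensity satisfying Assumption \ref{loc}.
\begin{enumerate}
\item[(i)] If $1\le\lambda\le N^a$, the estimator of Section 3, with suitable constants $\epsilon$ and $C_3$, satisfies
\[
\sup_{\mathcal P}E\|\hat g-g\|^2\le C\bar m^{-2\beta}.
\]
\item[(ii)] If $1\le\lambda\le N$, every estimator $\tilde g$ satisfies
\[
\sup_{\mathcal P}E\|\tilde g-g\|^2\ge c\,\bar m^{-2\beta}.
\]
This remains true if the intensity and the law of $X^*$ are known and $X_i\in\{-1,1\}$. If $\lambda\ge\ln N$, it also remains true when the errors are known to be standard normal.
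\end{enumerate}
\end{theorem}

The minimax root mean squared error over $\mathcal P$ is therefore of order
\[
\begin{cases}
\displaystyle\left(\frac{\ln(e\lambda^{-1}\ln N)}{\ln N}\right)^{\beta}&\text{if }1\le\lambda\le\ln N,\\[3mm]
\displaystyle\frac1{(\ln N)^\beta}\left(\frac{\ln N}{\lambda}\right)^{\beta\gamma/(2\gamma+d)}&\text{if }\ln N\le\lambda\le N^a.
\end{cases}
\]

In the first regime, $\bar m$ has the order of the largest number of observations in any unit cube. A record of $k$ exact binary replicates reveals $k$ moments of its latent mean, and hence features of size $1/k$ \citep{TKV}. The theorem says that neighbors deliver this same order of resolution, with $k$ the size of the largest cluster, although they are not exact replicates and however small $\gamma$ is.

In the second regime, the natural benchmark is $\lambda^{-\gamma/(2\gamma+d)}$, the usual accuracy of a smoother for $X^*(s)$ itself \citep{Stone}. The resolution $1/\bar m$ is finer by the factor $(\ln N)^{(\gamma+d)/(2\gamma+d)}$, and the error is its $\beta$th power for every $\beta>0$. Gaussian convolution is injective, so in this regime injectivity of the measurement operator does not improve the rate, even when that operator is known.

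These bounds concern a nonparametric $g$. They do not conflict with the root-$n$ theory of \citet{SS}, which treats a finite-dimensional parameter under other assumptions.

\section{Conclusion}

When measurement errors are conditionally independent across sites, Poisson sampling of a continuous stationary covariate makes rank conditions unnecessary for identification. Under Assumption \ref{reg}, the attainable accuracy is logarithmic at fixed sampling density and improves polynomially in the density once it exceeds $\ln N$. Our estimator is designed to attain this rate. It takes the smoothness as known, and its constants are not tuned for practice. We have not determined the rate for $\lambda>N^a$, where ordinary sampling error must eventually matter, or under median or mode centering.

\appendix
\section{Proofs}

Write $T_K(z)=\sum_{k\le K}z^k/k!$ and $\tau=\kappa/(\lambda\rho^{2\gamma+d})$. Both halves of Theorem \ref{main} use the relations
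\begin{equation}\label{tau}
\tau\ge1,\qquad L/2\le\kappa\ln(e\tau)\le L .
\end{equation}
For $\lambda\ge L$ they hold because $\tau=1$. For $\lambda<L$, put $x=L/\lambda$. Then $\tau=x/\ln(ex)\ge1$, and $\ln(e\tau)=\ln(ex)-\ln\ln(ex)$ lies between $\frac12\ln(ex)$ and $\ln(ex)$. Three auxiliary lemmas follow the proofs of the theorems.

\begin{proof}[Proof of Theorem \ref{ident}]
For every $k$, the sample has exactly $k+1$ points with positive probability, and their locations then have a positive density on $\mathcal S^{k+1}$. Hence the distribution of the data determines
\[
E\Bigl[Y(s_0)^b\prod_{j=1}^kF(x_j\mid X^*(s_j))\Bigr],\qquad b\in\{0,1\},\quad x_j\in\mathbb Q,
\]
for almost every $(s_0,\dots,s_k)$.

For bounded measurable $\phi$, we have $E|\phi(X^*(s))-\phi(X^*(0))|\to0$ as $s\to0$. This is clear for continuous $\phi$. It follows in general by $L^1$ approximation, because all $X^*(s)$ have the same law. Average the displayed expectations over $\max_j|s_j-s_0|<\delta$ and let $\delta\to0$. By Assumption \ref{stat}, the limit is $E[g(X^*(0))^b\prod_j\Phi(x_j)]$, where $\Phi=F(\cdot\mid X^*(0))$.

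By the Stone--Weierstrass theorem on $[0,1]^{\mathbb Q}$, these moments determine the law of $\Phi$ and the signed measure $E[g(X^*(0))1\{\Phi\in\cdot\}]$. Since $X^*(0)=M_x[\Phi]$, they determine the joint law of $(X^*(0),\Phi)$ and the measure $E[g(X^*(0))1\{X^*(0)\in\cdot\}]$. The claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonid}]
For (i) and (ii), use Lemma \ref{hard} with binary measurements and $r=r^\circ$. The number $k_j$ of observed sites in any ball of radius $2r$ is bounded, by $k$ in (i) and by a function of $(\delta,d)$ in (ii). If $M$ exceeds this bound, all the $\delta_j$ in (\ref{tv}) vanish. The two models thus agree on every finite subset of the observed sites, and hence on the whole set.

For (iii), use the fields constructed in the proof of that lemma, with $M=2$ and $4r\le\delta$, but change the measurements. Let the $\iota_j$ be independent and uniform on $\{1,2\}$, and put
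\[
\tilde X(s)=X_0^*(s)+\sum_j2h\,\xi_{j,\iota_j}\psi_j(s).
\]
Draw the $X_i\in\{-1,1\}$ independently with means $\tilde X(S_i)$. Given all variables in the construction other than the $\iota_j$, the value $\tilde X(s)$ has mean $X^*(s)$, and its values at sites more than $4r$ apart are mutually independent. So Assumption \ref{excl} holds on such sets of sites. The parity $\sigma_j=\xi_{j1}\xi_{j2}$ is a fair sign independent of $\xi_{j,\iota_j}$. By (\ref{flip}), the observations have the same law in the two models.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Constants do not depend on $\epsilon$ until it is fixed at the end of Step 2.

Let $\mathcal D$ record the anchor locations $s_i$ and the numbers of neighbors in their cells. It is independent of $(X^*,Y)$. Candidates and neighbors form independent Poisson processes. Given $\mathcal D$, the randomly ordered neighbors in a cell therefore have i.i.d.\ locations, independently across cells. Let $E_*$ denote expectation given $\mathcal D$ and the fields $(X^*,Y)$. Under $E_*$, all virtual measurements are independent. Those of level $l$ at an anchor $s$ are identically distributed, with second moment at most $C$ and a mean $\mu_l$ that depends on the fields only through $X^*$ in the anchor's cube. By (\ref{virt}), $|\mu_l-X^*(s)|\le C_1r_l^\gamma$.

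Put $\Delta_0=\mu_0$ and $\Delta_l=\mu_l-\mu_{l-1}$. The choice of $C_2$ ensures that
\begin{equation}\label{deg}
K_l\ge e^2m|\Delta_l|,\qquad\text{and so}\qquad\frac{(m|\Delta_l|)^{K_l+1}}{(K_l+1)!}\le e^{-K_l},
\end{equation}
for $0\le l\le J+1$. Since $K_l\ge u_l\ge2^{\gamma(J-l-1)}$ for $l\le J$, we also have $\prod_l(1+e^{-K_l})\le C$.

\medskip\noindent\emph{Step 1: bias.}
By independence, $\bar\Lambda(t):=E_*\Lambda(t)=\prod_lT_{K_l}(\ii t\Delta_l)$. By (\ref{deg}), $|\bar\Lambda(t)|\le C$ for $|t|\le m$. Writing $\partial$ for differentiation,
\[
\bar\Lambda[p]:=E_*\Lambda[p]=\Bigl(\prod_lT_{K_l}(\Delta_l\partial)\,p\Bigr)(0).
\]
On trigonometric polynomials of degree at most $m$, write $T_{K_l}(\Delta_l\partial)=H_l+R_l$, where $H_l$ is translation by $\Delta_l$. All these operators commute. Taylor's theorem, Bernstein's inequality $\|p'\|_\infty\le m\|p\|_\infty$ and (\ref{deg}) give
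\[
\|R_lp\|_\infty\le e^{-K_l}m^{-q}\|p^{(q)}\|_\infty\le e^{-K_l}\|p\|_\infty .
\]
Expand $\prod_l(H_l+R_l)$. The term containing no $R_l$ yields $p(\mu_{J+1})$. In each other term, use the first bound for one factor $R_l$ and the second for the rest. For $p\in\mathcal G$ this gives $|\bar\Lambda[p]-p(\mu_{J+1})|\le Cm^{-q}\|p^{(q)}\|_\infty\le Cm^{-\beta}$. Moreover, $|p(\mu_{J+1})-p(X^*(s))|\le Cmr_{J+1}^\gamma\le Cm^{-\beta}$. Hence
\begin{equation}\label{bias}
|\bar\Lambda[p]-p(X^*(s))|\le Cm^{-\beta}\qquad\text{for all }p\in\mathcal G .
\end{equation}

\medskip\noindent\emph{Step 2: second moments and the supply of clusters.}
We show that, for suitable $\epsilon$ and $a$ and large $N$,
\begin{equation}\label{cost}
\max_{|t|\le m}E_*|\Lambda(t)|^2\le N^{1/10},\qquad P(\text{an anchor at $s$ is usable})\ge N^{-1/10}.
\end{equation}
By Lemma \ref{ustat}, the level-$l$ factor of $\Lambda(t)$ has second moment at most $4T_{K_l}(v_l)$, where $v_l=Cm^2/n_l\le Cm^2/(\lambda r_l^d)$. We use the elementary bounds $T_K(v)\le e^v$ and $T_K(v)\le\{e\max(1,v/K)\}^K$ for $v\ge0$.

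The number of neighbors in a level-$l$ cell dominates a Poisson variable with mean $\zeta=4c_0\lambda r_l^d$. For an integer $k$, such a variable is at least $k$ with probability at least $1/2$ if $k\le\zeta$, and at least $e^{-\zeta}\zeta^k/k!\ge\{\zeta/(ek)\}^k$ if $k>\zeta$. With $k=4n_l$, the second case arises only if $n_l=K_l$.

Both quantities in (\ref{cost}) are products over levels. The bounds above show that level $l$ contributes at most $C\chi_l$ to the logarithm of the first and to minus the logarithm of the second, where
\[
\chi_l=K_l\ln\Bigl(e+\frac{K_l+m^2/K_l}{\lambda r_l^d}\Bigr).
\]

For $1\le l\le J$ we have $u_l\le K_l\le Cu_l$, $u_l\le\epsilon\kappa2^{-l\gamma}$, and $m^2/u_l=u_lr_l^{-2\gamma}\ge u_l$. The fraction in $\chi_l$ is then at most $Cu_l/(\lambda r_l^{2\gamma+d})\le C\tau2^{l(\gamma+d)}$. By (\ref{tau}),
\[
\sum_{l=1}^J\chi_l\le C\epsilon\kappa\sum_{l\ge0}2^{-l\gamma}\{\ln(e\tau)+l\}\le C\epsilon L .
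\]
If $\lambda\le L$, then $m=u_0$, and the same calculation covers $l=0$.

If $\lambda>L$, we bound level $0$ directly. Here $\lambda\rho^d=\bar m^2/L\ge\bar m$, so $K_0\le c_0\lambda\rho^d$ for small $\epsilon$. Each level-$0$ cell then has enough neighbors with probability at least $1/2$. The level-$0$ second moment is at most $4e^{v_0}\le4e^{C\epsilon^2L}$.

Finally, $K_{J+1}\le C$, $r_{J+1}\ge\frac14m^{-(1+\beta)/\gamma}$ and $m\le L\lambda$. Thus $\chi_{J+1}\le C\ln(eL\lambda)$.

The total over all levels is at most $C\{\epsilon L+\ln(eL)+aL\}$. Fix $\epsilon$ and $a\le1/(8+8\beta)$ so small that this is at most $L/10$ for large $N$. This proves (\ref{cost}).

There are at least $cN$ cubes. Each has an anchor with probability at least $c$, and different cubes have usable anchors independently. By Chebyshev's inequality, the $\mathcal D$-measurable event $\mathcal E=\{|I|\ge cN^{9/10}\}$ has probability at least $1-CN^{-9/10}$.

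\medskip\noindent\emph{Step 3: concentration of the criterion.}
Fix $|t|,|t'|\le m$, and let $G_i$ be either $\Lambda_i(t)\Lambda_i'(t')$ or $Y_i\Lambda_i(t)$. Under $E_*$ the $G_i$ are independent, with second moments at most $N^{1/5}(1+Y_i^2)$. Given $\mathcal D$, the mean $E_*G_i$ is a function of the fields in the $i$th cube, and it is bounded by $C(1+|Y_i|)$.

Davydov's inequality bounds a covariance by a constant times the square root of the mixing coefficient times the two $L^4$ norms. The covariance of $E_*G_i$ and $E_*G_{i'}$ is therefore $O(u^{-3d/2})$ for cubes at distance $u$, which is summable over the lattice. It follows that $|I|^{-1}\sum_iG_i$ has variance at most $CN^{1/5}/|I|$ given $\mathcal D$.

Let $\bar Q(p)=E[Q(p)\mid\mathcal D]$. The criterion $Q(p)$ is a combination of $O(m^2)$ such averages, and its coefficients are bounded because $|p_t|\le C_3$. On $\mathcal E$, therefore,
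\begin{equation}\label{conc}
E\Bigl[\sup_{\mathcal G}|Q-\bar Q|\Bigm|\mathcal D\Bigr]\le Cm^2N^{-7/20}\le Cm^{-2\beta},
\end{equation}
where the last step uses $m^{2+2\beta}\le L^{2+2\beta}N^{1/4}$.

\medskip\noindent\emph{Step 4: risk.}
The two proxies are independent under $E_*$ and have the same mean. By Assumption \ref{stat}, $\bar Q(p)=R(p)-\|g\|^2$, where
\[
R(p)=\frac1{|I|}\sum_{i\in I}E\bigl[\{\bar\Lambda_i[p]-g(X^*(s_i))\}^2\bigm|\mathcal D\bigr].
\]
By (\ref{bias}) and stationarity, $|R(p)^{1/2}-\|p-g\||\le Cm^{-\beta}$ for all $p\in\mathcal G$.

Extend $g$ to a $2\pi$-periodic function with $C^\beta$ norm at most $C$. Jackson's theorem gives trigonometric polynomials $g_k$ of degree at most $k$ with $\|g_k-g\|_\infty\le Ck^{-\beta}$. Apply Bernstein's inequality to the successive differences along $g_1,g_2,g_4,\dots,g_m$. Since $q>\beta$, this gives $\|g_m^{(q)}\|_\infty\le Cm^{q-\beta}$. So $g_m\in\mathcal G$ if $C_3$ is large enough.

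Now $R(\hat g)\le R(g_m)+2\sup_{\mathcal G}|Q-\bar Q|$, and (\ref{conc}) gives $E[\|\hat g-g\|^2\mid\mathcal D]\le Cm^{-2\beta}$ on $\mathcal E$. The loss is bounded, so the complement of $\mathcal E$ contributes at most $CN^{-9/10}\le Cm^{-2\beta}$. Since $m\ge\epsilon\bar m/2$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Apply Lemma \ref{hard} with $r=r^\circ\rho$ and $M=\lceil16\kappa\rceil$. Given $\Pi$, the count $k_j$ is Poisson with mean $\zeta\le C\lambda r^d$. Thus $E\binom{k_j}M=\zeta^M/M!$. Also $Ek_j^M\le(\zeta+M)^M$, by induction from $Ek_j^M=\zeta E(k_j+1)^{M-1}$ and Minkowski's inequality.

For binary measurements and a small enough constant $c_1$, (\ref{tau}) gives
\[
E[\delta_j^2\mid\Pi]\le(\tfrac43h^2M\zeta)^M\le\Bigl(\frac{Cc_1^2\lambda r^{2\gamma+d}}M\Bigr)^M\le(e\tau)^{-M}\le N^{-8}.
\]
For Gaussian errors and $\lambda\ge L$, we have $\kappa=L$, and so
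\[
E[\delta_j^2\mid\Pi]\le\{h^2M(\zeta+M)\}^M\le(Cc_1^2)^M\le e^{-M}\le N^{-8}.
\]
At most $CNr^{-d}\le CN\lambda\le CN^2$ of the balls in the lemma meet $\mathcal S$. By (\ref{tv}), the laws $P_\pm$ of the data have total variation distance at most $CN^{-2}$, which is below $1/2$ for large $N$.

The two models share the norm $\|\cdot\|$, and $\|\tilde g-g\|^2+\|\tilde g+g\|^2\ge2\|g\|^2$. Integrating against $\min(P_+,P_-)$ shows that one of the two risks is at least $\|g\|^2/2\ge ch^{2\beta}$. Finally, $h=c_1r^\gamma/M\ge c/\bar m$.
\end{proof}

\begin{lemma}\label{ustat}
Let $D_1,\dots,D_n$ be i.i.d.\ with mean $\Delta$ and variance $\sigma^2$. Let $\mathcal U_k(D)$ be the average of the products of $k$ distinct $D_j$, with $\mathcal U_0=1$. If $t$ is real and $e^2|t\Delta|\le K\le n$, then
\[
E\Bigl|\sum_{k\le K}\frac{(\ii t)^k}{k!}\,\mathcal U_k(D)\Bigr|^2\le4\,T_K(e^2t^2\sigma^2/n).
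\]
\end{lemma}

\begin{proof}
We have $\mathcal U_k(D)=\sum_{j\le k}\binom kj\Delta^{k-j}\mathcal U_j(D-\Delta)$. The sum in the statement therefore equals
\[
\sum_{j\le K}\frac{(\ii t)^j}{j!}\,T_{K-j}(\ii t\Delta)\,\mathcal U_j(D-\Delta).
\]
The $\mathcal U_j(D-\Delta)$ are orthogonal, with second moments $\sigma^{2j}/\binom nj$. Since $j!\binom nj\ge(n/e)^j$, it suffices to show that $|T_{K-j}(\ii t\Delta)|^2\le4e^j$. If $j\le K/2$, then $K-j\ge e|t\Delta|$, so $T_{K-j}(\ii t\Delta)$ is within $1$ of $e^{\ii t\Delta}$. If $j>K/2$, its squared modulus is at most $e^{2|t\Delta|}\le e^j$.
\end{proof}

\begin{lemma}\label{hard}
Let $\Pi$ be the random set of Lemma \ref{net}. There is a constant $r^\circ\in(0,1)$ such that the following holds for $0<r\le r^\circ$, every integer $M\ge1$, and $h=c_1r^\gamma/M$ with $c_1$ any sufficiently small constant. Let the measurements either take values in $\{-1,1\}$ or have standard normal errors. Then $\mathcal P$ contains two models with the same field $X^*$ and regression functions $\pm g$, where $\|g\|\ge ch^\beta$. At any finite set of sites, the total variation distance between their laws of the observations satisfies
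\begin{equation}\label{tv}
\mathrm{TV}\le E\sum_{j\in\Pi}\delta_j,\qquad
\delta_j^2=h^{2M}\times
\begin{cases}
(M!)^2\binom{k_j}{M}(4/3)^M&\text{(binary)},\\
M!\,k_j^M&\text{(Gaussian)},
\end{cases}
\end{equation}
where $k_j$ is the number of sites in the ball of radius $2r$ about $rj$.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$, and put $\psi_j(s)=\psi(s/r-j)$. Attach independent fair signs $\xi_{j1},\dots,\xi_{jM}$ to each $j\in\Pi$. Define
\[
\theta_j=h\sum_{k=1}^M\xi_{jk},\qquad\sigma_j=\prod_{k=1}^M\xi_{jk},\qquad X^*(s)=X_0^*(s)+\sum_{j\in\Pi}\theta_j\psi_j(s).
\]
The background $X_0^*$ is any independent stationary field with $\|X_0^*\|_{C^\gamma}\le1/4$ and dependence range less than $1$. It may be zero, or it may be used to give $X^*(0)$ a smooth density. The $\psi_j$ have bounded overlap and $|\theta_j|\le c_1r^\gamma$. Hence $\|X^*\|_{C^\gamma}\le1/2$ for small $c_1$.

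Give each $j\in\Pi$ an independent uniform label. Let $b_j$ count the points of $\Pi$ within distance $4$ of $j$, including $j$, and let $b$ be a deterministic bound on $b_j$. If $j$ has the smallest label among these points, declare it \emph{active} with probability $b_j/b$. Given $\Pi$, each point is active with probability $1/b$. Distinct active points have disjoint supports $\operatorname{supp}\psi_j$.

Let $j(s)$ be the point of $\Pi$ nearest to $s/r$, with ties broken lexicographically, so that $\psi_{j(s)}(s)=1$. Put
\[
g(x)=c_2h^\beta\cos\Bigl(\frac{\pi x}{2h}+\varphi\Bigr),\qquad Y_\pm(s)=\pm b\,1\{j(s)\text{ is active}\}\,g(X^*(s)).
\]
Choose $c_2$ so that $\|g\|_{C^\beta}\le1$ and $|Y_\pm|\le1$. Since $\cos^2+\sin^2=1$, some $\varphi\in\{0,\pi/2\}$ gives $\|g\|^2\ge c_2^2h^{2\beta}/2$.

\emph{Membership in $\mathcal P$.} The fields are stationary, and $E[Y_\pm(s)\mid\Pi,X^*(\cdot)]=\pm g(X^*(s))$. Only mixing remains to be checked. Apart from $X_0^*$, the fields on a unit cube depend on the independently marked points of $\Pi$ in a cube of side $1/r+10$. For small $r$, Lemma \ref{net} bounds the mixing coefficient at distance $u\ge1$ by $Cr^{-d}e^{-cu/r}\le Cr^{2d}u^{-3d}$. This is at most $u^{-3d}$ if $r^\circ$ is small.

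\emph{Total variation.} Condition on $\Pi$, $X_0^*$, the set of active points and the signs at the inactive points. Changing one sign moves $\theta_j$ by $2h$, which is half a period of $g$. If $j=j(s)$ is active, it follows that
\begin{equation}\label{flip}
Y_\pm(s)=\pm\sigma_j\,b\,g\bigl(X^*(s)-\theta_j+Mh\bigr).
\end{equation}
Here $X^*(s)-\theta_j$ is fixed by the conditioning. If $j(s)$ is inactive, then $Y_\pm(s)=0$.

For active $j$, let $\mathbf X_j$ collect the $k_j$ measurements in the ball of radius $2r$ about $rj$, and let $f_\theta$ be their density given $\theta_j=\theta$. The pairs $(\sigma_j,\mathbf X_j)$ are independent of one another and of the remaining measurements. By (\ref{flip}), changing the model amounts to replacing each $\sigma_j$ by $-\sigma_j$. The total variation distance between $(\sigma_j,\mathbf X_j)$ and $(-\sigma_j,\mathbf X_j)$ is $\|E[\sigma_jf_{\theta_j}]\|_1$, so it suffices to bound this by $\delta_j$.

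Apply the identity $\frac12(f_{\theta+h}-f_{\theta-h})=\frac12\int_{-h}^h\partial_\theta f_{\theta+v}\,dv$ once for each sign. This gives
\[
\|E[\sigma_jf_{\theta_j}]\|_1\le h^M\sup_{|\theta|\le Mh}\|\partial_\theta^Mf_\theta\|_1\le h^M\sup_{|\theta|\le Mh}\bigl\{E_\theta(\partial_\theta^Mf_\theta/f_\theta)^2\bigr\}^{1/2}.
\]
The latent value $x_i^*$ at a site $s_i$ in the ball is affine in $\theta$, with slope $\psi_j(s_i)\in[0,1]$, and $|x_i^*|\le1/2$.

In the binary case, $f_\theta(x)=\prod_i(1+x_ix_i^*)/2$. So $\partial_\theta^Mf_\theta/f_\theta$ is $M!$ times the sum of all products of $M$ distinct scores $x_i\psi_j(s_i)/(1+x_ix_i^*)$. The scores are independent and centered, with variances $\psi_j(s_i)^2/(1-x_i^{*2})\le4/3$. The $\binom{k_j}M$ products are therefore orthogonal, which gives the first case of (\ref{tv}).

In the Gaussian case, $\partial_\theta^Mf_\theta/f_\theta$ equals $\{\sum_i\psi_j(s_i)^2\}^{M/2}$ times the $M$th monic Hermite polynomial of a standard normal variable. That polynomial has second moment $M!$, which gives the second case.
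\end{proof}

A randomly shifted lattice is stationary but not mixing. The last lemma supplies a mixing substitute, by a variant of random sequential packing.

\begin{lemma}\label{net}
There is a stationary random set $\Pi\subset\mathbb R^d$ whose points are at least $1$ apart, such that every point of $\mathbb R^d$ is within distance $1$ of $\Pi$. For two cubes of side $\ell\ge1$ at distance $u$, the joint law of the restrictions of $\Pi$ is within $C\ell^de^{-cu}$ of the product of their laws in total variation.
\end{lemma}

\begin{proof}
Start with $\Pi_0=\emptyset$. In round $k$, draw an independent Poisson process of unit intensity. Call one of its points $z$ isolated if it has no other point within distance $3$. For each isolated $z$, repeatedly add the lexicographically first point of the closed unit ball about $z$ that is at distance at least $1$ from $\Pi_{k-1}$ and from the points already added for $z$. Stop when no such point is left. Points added for different $z$ are more than $1$ apart. Call the result $\Pi_k$, and let $\Pi=\bigcup_k\Pi_k$. This set is stationary and has the required separation.

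A given ball of radius $1/2$ contains an isolated point with probability $c>0$ in each round, independently across rounds. Once this happens, all of the ball is at distance less than $1$ from the current set, and no further point is added in it. This proves the covering property. It also shows that $\Pi$ and $\Pi_k$ agree on a cube of side $\ell$ except with probability $C\ell^de^{-ck}$.

By induction, the restriction of $\Pi_k$ to a set depends only on the Poisson points within distance $4k$ of that set. For $k=\lfloor u/9\rfloor$, its restrictions to the two cubes are thus independent, and the bound follows.
\end{proof}

\end{document}
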